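# Multi-Armed Bandits with Arriving Arms under Resource Constraints: Spending Plans, Dynamic Benchmarks, and the Exact Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits in which new arms become available over time and every pull draws on limited resources. The learner is compared with the best allocation that knows all means and arrival times in advance. Sublinear regret is then impossible, and the question is what fraction of this optimum can be guaranteed. We determine that fraction exactly, in the worst case over the number of resources, for every ratio $\rho$ of budget to horizon and with no condition on gaps or arrival times. The answer is expressed through Erlang's waiting-time distribution for the M/D/1 queue. When resources are only consumed, it is asymptotic to $\log\log(1/\rho)/\log(1/\rho)$ as $\rho\to0$, and this is sharp even for one resource. When arms may also replenish resources, it is of order $\sqrt\rho$. Even pacing guarantees only $\rho$. The optimal fraction is attained by UCB with Erlang Pacing (UCB-EP), whose spending plan is fixed before any arm is seen. For fixed $\rho$, learning $K$ arms over $T$ rounds costs an additive $\widetilde O(\sqrt{KT})$.

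## 1 Introduction

Bandit models with an expanding action set usually treat time as the only scarce quantity. Many of their applications also have budgets. A platform trial admits new treatments while drawing on fixed funding and a fixed allowance for toxicity, and an advertising campaign tests new designs from a single account. Resources spent on the best option today are unavailable when a better one appears.

We therefore study the **multi-armed bandit problem with arriving arms and resource constraints**. It extends the model of Zheng, Xu and Yang (2026), who measure regret against the best currently available arm, prove sublinear bounds under conditions on the evolution of gaps, and name resource constraints as a direction for further work. Without budgets, related models are sleeping bandits (Kleinberg et al., 2010) and ballooning bandits (Ghalme et al., 2021).

Budgets create two opposing difficulties. *Premature spending* leaves too little for later arms. *Expiring capacity* means that a learner who waits may have too few rounds left to use what it saved.

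With fixed arms, the problem is that of bandits with knapsacks, where sublinear regret is attainable (Badanidiyuru et al., 2018; Agrawal and Devanur, 2014). Kumar and Kleinberg (2022) and Bernasconi et al. (2024) allow replenishment. When the options change arbitrarily, the best possible fraction of the dynamic optimum is $\rho=B/T$, where $B$ is the budget, even if each round's options are revealed before the decision (Balseiro and Gur, 2019; Balseiro, Lu and Mirrokni, 2023).

Better guarantees have required a weaker benchmark or further assumptions. Immorlica et al. (2022) and Kesselheim and Singla (2020) compare with one fixed distribution over arms. Stradi et al. (2025) and Braverman et al. (2026) restrict how the comparator spends. Liu et al. (2022) and Fikioris and Tardos (2023) limit the variation of the environment, and Zhang and Cheung (2024) bound the range of reward-to-consumption ratios. A single arrival can violate any of these conditions.

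The closest earlier work is that of Balseiro, Kroer and Kumar (2023), on stationary requests with an uncertain horizon. They follow a nonuniform spending plan fixed in advance and determine the competitive ratio up to lower-order logarithmic factors. We borrow the idea of such a plan. Here the horizon is known, the options change, and the upper and lower bounds coincide.

Our method rests on one consequence of arms never leaving: whatever the optimal allocation did earlier can still be done now. We choose a plan under which every part of the unknown optimum could be *replayed* later with the same weight. The learner never identifies this replay. It solves the optimistic linear program of Agrawal and Devanur (2014) under the plan's current allowance. We call the resulting procedure **UCB with Erlang Pacing (UCB-EP)**.

We make three contributions. First, UCB-EP earns an explicit fraction $\gamma^*$ of the dynamic optimum, independent of the numbers of arrivals and resources. Second, no policy guarantees a larger fraction for all numbers of resources, even if means are revealed on arrival. Third, we obtain closed forms and sharp asymptotics for $\gamma^*$, and show that one resource already forces the same order.

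Section 2 sets out the model, and Section 3 gives the algorithm and its guarantee. Section 4 contains the lower bounds and the main result, Theorem 5. Section 5 gives numerical values and Section 6 closes with open questions. All proofs are in the Supplementary Material that follows the references.

## 2 Arriving Arms under Resource Constraints

### 2.1 Problem Formulation

There are $T$ rounds and $d$ resources, each with budget $B=\rho T$, where $0<\rho<1$. The available sets satisfy $\mathcal A_1\subseteq\dots\subseteq\mathcal A_T$ and $|\mathcal A_T|\le K$. In round $t$ the learner sees $\mathcal A_t$, pulls $I_t\in\mathcal A_t$, and observes a fresh draw from that arm's unknown law. The draw consists of a reward in $[0,1]$ and a consumption vector $C_t\in[-\eta,1]^d$. Arm $i$ has mean reward $r_i$ and mean consumption $c_i$. A known null arm in $\mathcal A_1$ has zero reward and zero consumption.

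The parameter $\eta\in[0,1]$ is the largest replenishment per round. The case $\eta=0$ describes consumable resources. Positive $\eta$ covers average constraints, such as a toxicity limit under which a safe treatment offsets a risky one. The learner knows $T,B,d,\eta$ and $K$. A policy is *feasible* if $\sum_{t\le T}C_t\le B\mathbf 1$ almost surely on every instance.

Let $\mathcal Q_t$ be the set of distributions on $\mathcal A_t$, and write $r(q)=\sum_iq_ir_i$ and $c(q)=\sum_iq_ic_i$. The learner's reward and the benchmark are

$$
V_T=\sum_{t=1}^Tr_{I_t},\qquad
\mathrm{OPT}=\max\Big\{\sum_{t=1}^Tr(q_t):\ q_t\in\mathcal Q_t,\ \sum_{t=1}^Tc(q_t)\le B\mathbf 1\Big\}.
$$

Without the constraint, $\mathrm{OPT}-V_T$ is the dynamic regret of Zheng, Xu and Yang (2026).

**Definition 1 (Competitive ratio).** Let $\Gamma_d(\rho,\eta)$ be the supremum of all $\gamma$ with the following property. For every fixed $K$, there are feasible policies, one for each $T$, such that
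$$\mathbb EV_T\ge\gamma\,\mathrm{OPT}-o(T)$$
uniformly over instances with $d$ resources and at most $K$ arms. Put $\Gamma(\rho,\eta)=\inf_d\Gamma_d(\rho,\eta)$.

In this definition and in our lower bounds, the instance is fixed before play. Our high-probability guarantees also hold when new arms and their laws are chosen in response to the history.

### 2.2 Main Challenges

**Premature Spending.** A new arm may be so valuable that all earlier reward becomes negligible. This can happen repeatedly, so the learner needs a reserve at every scale of the remaining horizon.

**Expiring Capacity.** Only one arm can be pulled per round. If the optimum uses a cheap arm throughout, a learner who starts late cannot catch up, however much budget remains.

## 3 UCB with Erlang Pacing (UCB-EP)

### 3.1 Algorithm Description

#### 3.1.1 Stage I: Construction of the spending plan

Rescale time to $[0,1]$. The plan has two parameters, a target fraction $\gamma\in(0,1)$ and a total replay weight $X\ge0$. For $x\in[0,X]$, put
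$$w(x)=\min\{1,\ 1-\gamma+X-x\}.$$
Let $F(x)=0$ for $x<0$, and on $[0,X]$ let $F$ be the continuous, piecewise smooth solution of

$$
w(x)F'(x)=F(x)-F(x-\gamma),\qquad F(0)=\frac{1-\gamma}{w(0)}.\tag{1}
$$

Write $m(x)=F(x)-F(x-\gamma)$ and $M_\gamma(X)=\int_0^Xm(x)\,dx$. At time $F(x)$, the plan allows a share $w(x)$ of the pulls to replay the window $[F(x-\gamma),F(x)]$, whose length is $m(x)$.

Equation (1) is solved in terms of

$$
E_\gamma(x)=(1-\gamma)\sum_{0\le j\le x/\gamma}\frac{(j\gamma-x)^j}{j!}\,e^{x-j\gamma},
$$

with $E_\gamma(x)=0$ for $x<0$. This is the waiting-time distribution of a queue with unit-rate Poisson arrivals and service time $\gamma$ (Erlang, 1909).

**Lemma 1.** *$F$ is strictly increasing on $[0,X]$, and $F(X)=1$. If $X\ge\gamma$, then $F=E_\gamma$ on $[0,X-\gamma]$. Moreover,*

$$
M_\gamma(X)=
\begin{cases}
(1-\gamma)\log\dfrac{1-\gamma+X}{1-\gamma},&X\le\gamma,\\[3mm]
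\gamma-\displaystyle\int_0^\gamma\big(1-E_\gamma(X-\gamma-y)\big)\log\frac1{1-\gamma+y}\,dy,&X\ge\gamma .
\end{cases}\tag{2}
$$

Define the spending rate by $b(s)=1-w(0)$ for $s\le F(0)$, and by

$$
b(F(x))=1-w(x)+w(x)\,\frac{\rho+\eta(1-m(x))}{m(x)},\qquad 0<x\le X .
$$

The allowance for round $t$ is $b_t=T\int_{(t-1)/T}^{t/T}b(s)\,ds$. Theorem 1 will show that the average allowance is

$$
S(\gamma,X)=\gamma+(\rho+\eta)X-(1+\eta)M_\gamma(X).
$$

The largest affordable target is therefore

$$
\boxed{\ \gamma^*(\rho,\eta)=\sup\{\gamma\in(0,1):\ S(\gamma,X)\le\rho\ \text{ for some }X\ge0\}.\ }\tag{3}
$$

The choice $(\gamma,X)=(\rho,0)$ is even pacing. When $\eta=0$ and $X\ge\gamma$, the plan releases nothing before time $(1-\gamma)T$. It has released $xB$ by time $E_\gamma(x)T$, for $0\le x\le X-\gamma$.

#### 3.1.2 Stage II: Optimistic allocation under the plan

Let $Y_{t,0}$ be the observed reward, and put $Y_{t,j}=(C_{t,j}+\eta)/(1+\eta)\in[0,1]$ for $1\le j\le d$. Let $\mu_{ij}$ be the mean of coordinate $j$ under arm $i$. For $\delta\in(0,1)$, set

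$$
z=1+\sqrt{\log\frac{2T(K+2)(d+1)}{\delta}},\qquad
D=2z\Big(1+\sqrt{K(2+\log T)}\Big),
$$

$$
\varepsilon=\min\Big\{1,\ \frac{3\big(D\sqrt{B+\eta T}+D^2\big)}{B}\Big\}.
$$

For an arm with $n\ge1$ pulls and empirical means $\hat\mu_{ij}$, define

$$
\tilde\mu_{i0}=\Big(\min\big\{1,\sqrt{\hat\mu_{i0}}+z/\sqrt n\big\}\Big)^2,\qquad
\tilde\mu_{ij}=\big(\sqrt{\hat\mu_{ij}}-z/\sqrt n\big)_+^2\quad(j\ge1).
$$

An unpulled arm has $\tilde\mu_{i0}=1$ and $\tilde\mu_{ij}=0$ for $j\ge1$. The null arm is assigned its true means.

> **Algorithm 1: UCB-EP**
>
> **Input:** allowances $b_1,\dots,b_T$. **For** $t=1,\dots,T$:
>
> 1. If the cumulative consumption of some resource exceeds $B-1$, pull the null arm in all remaining rounds.
> 2. Otherwise choose $q_t\in\mathcal Q_t$ to maximize $\sum_iq_i\tilde\mu_{i0}$ subject to
> $$(1+\eta)\sum_iq_i\tilde\mu_{ij}-\eta\le(1-\varepsilon)b_t,\qquad j=1,\dots,d.$$
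> 3. Pull $I_t\sim q_t$ and update its estimates.

The null arm is always feasible in step 2, and step 1 enforces the budgets at all times.

### 3.2 Regret Decomposition

Let
$$\mathrm{OPT}(b)=\sum_{t=1}^T\max\{r(q):q\in\mathcal Q_t,\ c(q)\le b_t\mathbf 1\}$$
be the value of the plan when means are known. Then

$$
\mathrm{OPT}-V_T=\big(\mathrm{OPT}-\mathrm{OPT}(b)\big)+\big(\mathrm{OPT}(b)-V_T\big).
$$

We call the first term the *planning loss* and the second the *learning regret*.

### 3.3 Control of the Planning Loss

**Theorem 1 (Replay bound).** *The plan with parameters $(\gamma,X)$ satisfies $\sum_tb_t=T\,S(\gamma,X)$. For every instance and every number of resources,*
$$\mathrm{OPT}(b)\ge\gamma\,\mathrm{OPT}.$$

This bound is deterministic and has no discretization error. It allows new arms in every round.

### 3.4 Control of the Learning Regret

**Proposition 1.** *Let $b_t\ge0$ and $\sum_tb_t\le B$. Algorithm 1 is feasible, and with probability at least $1-\delta$,*
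$$V_T\ge(1-\varepsilon)\,\mathrm{OPT}(b)-2D\sqrt{\mathrm{OPT}(b)}.$$

This adapts the analysis of Agrawal and Devanur (2014) to changing allowances and arm sets.

### 3.5 General Guarantee

**Theorem 2.** *The supremum in (3) is attained. With the corresponding plan, UCB-EP is feasible and satisfies, with probability at least $1-\delta$,*
$$V_T\ge(1-\varepsilon)\,\gamma^*\,\mathrm{OPT}-2D\sqrt{\mathrm{OPT}}.$$
*In particular, $\Gamma_d\ge\gamma^*$ for every $d$.*

For $\eta=0$, the shortfall from $\gamma^*\mathrm{OPT}$ is
$$\widetilde O\big(\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}\big).$$
This is the optimal regret rate for a fixed set of arms (Badanidiyuru et al., 2018). For fixed $\rho$ and $d$, and any $\eta$, the expected shortfall is $o(T)$ whenever $K=o(T/\log^2T)$.

## 4 Lower Bounds and the Exact Ratio

All instances in this section have deterministic outcomes. The bounds hold even if each arm's means are revealed when it arrives.

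### 4.1 A Single Resource

**Theorem 3.** *For every $\rho\in(0,1)$ and $\eta\in[0,1]$:*

1. *$\Gamma_1\le1/(2-\rho)$.*
2. *$\Gamma_1\le\rho^{1/n}+1/n$ for every positive integer $n$ with $\rho^{1/n}\le1/2$.*
3. *If $\eta>0$, then $\Gamma_1\le2\sqrt{\rho/\eta}$.*

The same bounds hold for every $\Gamma_d$. Part 1 rules out sublinear regret for every $\rho<1$.

### 4.2 A Fixed Admission Calendar

Suppose the horizon is divided into $n$ known blocks of lengths $h_1T,\dots,h_nT$, and arms arrive only at the starts of blocks. The $h_j$ are positive rationals with sum one, and $T$ ranges over horizons for which the block lengths are integers. Let $\Gamma^{h}$ be the ratio $\Gamma$ of Definition 1 for this class of instances. Write

$$[j]=\{1,\dots,j\},\qquad h(U)=\sum_{i\in U}h_i,\qquad\varphi(y)=\min\{y,\ \rho+\eta(1-y)\}.$$

An allocation that meets the budget consumes at most $\varphi(y)T$ of any resource on any set of $yT$ rounds.

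**Theorem 4 (Exact ratio for every calendar).** *$\Gamma^h$ is the largest $\gamma$ for which there are numbers $\zeta_{jU}\ge0$, indexed by $j\in[n]$ and nonempty $U\subseteq[j]$, such that*

$$
\sum_U\zeta_{jU}h(U)\le h_j\ \ (j\in[n]),\qquad
\sum_{j,U}\zeta_{jU}\varphi(h(U))\le\rho,\qquad
\sum_{j,\,U\ni i}\zeta_{jU}\ge\gamma\ \ (i\in[n]).\tag{4}
$$

Here $\zeta_{jU}$ is the weight with which block $j$ replays the blocks in $U$. The three constraints limit time, limit spending and require coverage.

The lower bound uses many identical families of arms. After each block, only a small random share of the families continues to receive new arms. The optimum stays within the last surviving family. The learner almost never continues a family in which it has already invested, and the resources are chosen so that costs in different families add.

### 4.3 Unrestricted Arrivals

**Theorem 5 (Exact competitive ratio).** *For all $\rho\in(0,1)$ and $\eta\in[0,1]$,*
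$$\Gamma(\rho,\eta)=\gamma^*(\rho,\eta).$$

Thus, in the worst case over the number of resources, nothing is gained by adapting the release of the budget to arrivals or observations.

**Corollary 1 (Closed forms).** *Put $\theta=(\rho+\eta)/(1+\eta)$ and suppose $\theta\ge1/e$, as is always the case for $\eta=1$. Let $\gamma_0\in(0,1)$ solve*

$$
\frac{\gamma_0}{1-\gamma_0}+\log(1-\gamma_0)=\frac{\rho}{1+\eta}.\tag{5}
$$

*If $\gamma_0\le1-\theta$, then $\Gamma=\gamma_0$. Otherwise*
$$\Gamma=1-\frac{1-\rho}{\rho+(1+\eta)\log(1/\theta)}.$$

**Corollary 2 (Scarce resources).** *As $\rho\to0$, uniformly in $d\ge1$,*
$$\Gamma_d(\rho,0)=(1+o(1))\,\frac{\log\log(1/\rho)}{\log(1/\rho)}.$$
*For fixed $\eta>0$,*
$$(1+o(1))\sqrt{\frac{2\rho}{1+\eta}}=\Gamma(\rho,\eta)\le\Gamma_d(\rho,\eta)\le2\sqrt{\frac\rho\eta}.$$

Replenishment lowers the ratio because the benchmark can borrow against a replenishing arm that has not yet arrived. A feasible learner cannot.

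## 5 Numerical Illustration

The table gives approximate values of (3). They are not used in any proof.

| Guaranteed fraction of OPT | $\rho=0.5$ | $\rho=0.1$ | $\rho=0.01$ | $\rho=0.001$ |
|---|---|---|---|---|
| Even pacing | 0.5 | 0.1 | 0.01 | 0.001 |
| UCB-EP, $\eta=1$ | 0.54 | 0.26 | 0.094 | 0.031 |
| UCB-EP, $\eta=0$ | 0.58 | 0.40 | 0.30 | 0.25 |

With consumable resources sufficient for one full-cost pull in a thousand, a quarter of the dynamic optimum can still be guaranteed.

## 6 Discussion

Under a budget, arriving arms impose a multiplicative loss even when nothing has to be estimated. We have computed this loss exactly and shown that a plan fixed in advance attains it. Estimation adds only a lower-order term.

Several questions remain. The instances behind Theorem 5 use a number of resources that is very large, though independent of $T$. For fixed $d$ we have determined the sharp asymptotics when $\eta=0$ and the order when $\eta>0$, but not the exact value of $\Gamma_d$. It would also be useful to know how much a forecast of the arrival process improves the ratio, and how the plan should change when the horizon is uncertain.

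## Supplementary Material

Throughout, $Z=(X-\gamma)_+$, $\theta=(\rho+\eta)/(1+\eta)$ and $J(x)=[F(x-\gamma),F(x)]$. Define $u(s)=1-w(0)$ for $s\le F(0)$, and $u(F(x))=1-w(x)$.

### S.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** On successive intervals of length $\gamma$, equation (1) is a linear ordinary differential equation, so it has a unique solution. We have $F(0)>0$. If $F$ is strictly increasing on $[0,x]$, then $F(x)>F(x-\gamma)$, so its right derivative at $x$ is positive. Hence $F$ is strictly increasing on $[0,X]$.

Since $w'=0$ on $(0,Z)$ and $w'=-1$ on $(Z,X)$,
$$(wF)'(x)=F(x)\mathbb 1\{x<Z\}-F(x-\gamma).$$
The right side integrates to zero over $[0,X]$. Thus $w(X)F(X)=w(0)F(0)=1-\gamma$, which gives $F(X)=1$.

If $X\le\gamma$, then $F=(1-\gamma)/w$, and integration gives the first case of (2).

Let $X\ge\gamma$. Termwise differentiation gives $E_\gamma'(x)=E_\gamma(x)-E_\gamma(x-\gamma)$, and $E_\gamma(0)=1-\gamma$. So $F=E_\gamma$ on $[0,Z]$. On $(Z,X)$ we have $(w(1-F))'=-(1-E_\gamma(x-\gamma))$, and therefore
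$$1-F(x)=\frac1{1-\gamma+X-x}\int_0^{X-x}\big(1-E_\gamma(Z-y)\big)\,dy .$$
Since $M_\gamma(X)=\int_Z^XF$, Fubini's theorem gives the second case of (2). ∎

**Proof of Theorem 1.** A point $s=F(x')$ belongs to $J(x)$ exactly when $x'\le x\le\min\{x'+\gamma,X\}$. These $x$ have measure $\min\{\gamma,X-x'\}=\gamma-u(s)$. For $0<s<F(0)$ the corresponding measure is $\min\{\gamma,X\}$, which again equals $\gamma-u(s)$. Hence every bounded measurable $f$ satisfies

$$
\int_0^1u(s)f(s)\,ds+\int_0^X\int_{J(x)}f(s)\,ds\,dx=\gamma\int_0^1f(s)\,ds.\tag{6}
$$

Taking $f=1$ gives $\int_0^1u=\gamma-M_\gamma(X)$. Substituting $s=F(x)$ and using $wF'=m$,

$$
\int_0^1b=\int_0^1u+\int_0^X\big(\rho+\eta(1-m(x))\big)\,dx=S(\gamma,X).\tag{7}
$$

Let $(q_t^*)$ attain OPT, and put $q(s)=q^*_{\lceil sT\rceil}$. Then $c(q(s))\in[-\eta,1]^d$ and $\int_0^1c(q(s))\,ds\le\rho\mathbf 1$. Consequently, for every measurable $U\subseteq[0,1]$,

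$$
\int_Uc(q(s))\,ds\le\varphi(|U|)\,\mathbf 1.\tag{8}
$$

For $s\le F(0)$, let $\bar q(s)$ be $u(s)q(s)$ with the remaining mass on the null arm. For $s=F(x)$ with $x>0$, let
$$\bar q(s)=(1-w(x))\,q(s)+\frac{w(x)}{m(x)}\int_{J(x)}q(s')\,ds'.$$
Since arms never leave, $\bar q(s)\in\mathcal Q_{\lceil sT\rceil}$. By (8), $c(\bar q(s))\le b(s)\mathbf 1$. By (6) and the same substitution, $\int_0^1r(\bar q(s))\,ds=\gamma\,\mathrm{OPT}/T$.

Averaging $\bar q$ over $((t-1)/T,t/T]$ gives an element of $\mathcal Q_t$ with consumption at most $b_t\mathbf 1$. The rewards of these elements sum to $\gamma\,\mathrm{OPT}$. ∎

### S.2 Proofs of Proposition 1 and Theorem 2

We use a standard Chernoff-type bound.

**Lemma 2.** *Let $Y_1,\dots,Y_T\in[0,1]$ be adapted to $(\mathcal F_t)$. Put $P_t=\sum_{s\le t}Y_s$ and $\bar P_t=\sum_{s\le t}\mathbb E[Y_s\mid\mathcal F_{s-1}]$. For $\Lambda>0$, with probability at least $1-2Te^{-\Lambda}$,*
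$$\big|\sqrt{P_t}-\sqrt{\bar P_t}\big|\le1+\sqrt\Lambda\qquad\text{for all }t\le T.$$

*Proof.* For every real $\xi$, the process $\exp(\xi P_t-(e^\xi-1)\bar P_t)$ is a supermartingale. Fix $k\in[T]$ and $l>0$ with $\sqrt l=\sqrt k\pm\sqrt\Lambda$, and take $e^\xi=\sqrt{l/k}$. Since $\xi\ge1-e^{-\xi}$,
$$\xi l-(e^\xi-1)k\ge(\sqrt l-\sqrt k)^2=\Lambda .$$
For the plus sign, Ville's inequality bounds the probability of $\{\exists t:P_t\ge l,\ \bar P_t\le k\}$ by $e^{-\Lambda}$. For the minus sign, it gives the same bound for $\{\exists t:P_t\le l,\ \bar P_t\ge k\}$. A violation of the claim implies one of these at most $2T$ events, with $k=\max\{1,\lceil\bar P_t\rceil\}$ or $k=\lfloor\bar P_t\rfloor$ respectively. ∎

**Proof of Proposition 1.** Step 1 ensures feasibility. The reward bound is trivial if $\varepsilon=1$, so assume $\varepsilon<1$. We analyze the algorithm without step 1 and show that, with high probability, that step would never be triggered.

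For each coordinate $j\in\{0,\dots,d\}$, apply Lemma 2 with $1+\sqrt\Lambda=z$ to the following sequences:

- $\mathbb 1\{I_t=i\}Y_{t,j}$ for each arm $i$, numbered by arrival, conditioning on the past and on $I_t$;
- $Y_{t,j}$, with the same conditioning;
- the round-$t$ estimate $\tilde\mu_{I_t,j}(t)$, conditioning on the past before $I_t$ is drawn.

Here the past includes the laws of all arms that have arrived. All $(K+2)(d+1)$ conclusions hold with probability at least $1-\delta$. We work on this event.

The first family gives $\tilde\mu_{i0}\ge\mu_{i0}$ and $\tilde\mu_{ij}\le\mu_{ij}$ for $j\ge1$. It also gives
$$\big|\sqrt{\tilde\mu_{ij}}-\sqrt{\mu_{ij}}\big|\le2z/\sqrt{\max\{n,1\}}$$
after $n$ pulls of arm $i$. The squares of these errors, summed over all pulls, total at most $4z^2K(2+\log T)$. We combine the triangle inequality in $\ell^2$ with the other two families. For every $t$ and $j$, the square roots of any two of

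$$
\sum_{s\le t}\sum_iq_{s,i}\tilde\mu_{ij}(s),\qquad\sum_{s\le t}\mu_{I_s,j},\qquad\sum_{s\le t}Y_{s,j}\tag{9}
$$

then differ by at most $D$.

For $j\ge1$, the first sum in (9) is at most $((1-\varepsilon)B+\eta t)/(1+\eta)$. Therefore
$$\sum_{s\le t}C_{s,j}=(1+\eta)\sum_{s\le t}Y_{s,j}-\eta t\le(1-\varepsilon)B+3D\sqrt{B+\eta T}+2D^2\le B-1,$$
and step 1 is never triggered.

Take the round-$t$ maximizer in $\mathrm{OPT}(b)$ and mix it with weight $\varepsilon$ on the null arm. This mixture is feasible in step 2. So for $j=0$ and $t=T$, the first sum in (9) is at least $G=(1-\varepsilon)\mathrm{OPT}(b)$. Hence $V_T\ge(\sqrt G-D)_+^2\ge G-2D\sqrt G$. ∎

**Proof of Theorem 2.** Suppose $S(\gamma,X)\le\rho$. By Theorem 1, $\sum_tb_t\le B$ and $\gamma\,\mathrm{OPT}\le\mathrm{OPT}(b)\le\mathrm{OPT}$. Proposition 1 gives the stated bound with $\gamma$ in place of $\gamma^*$. Taking $\delta=1/T$ shows that $\Gamma_d\ge\gamma$.

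It remains to show attainment. Theorem 3, proved independently below, gives $\gamma\le1/(2-\rho)<1$. Since $M_\gamma(X)\le\gamma$, we also have $(\rho+\eta)X\le\rho+\eta\gamma$, so $X\le1$. The pair $(\rho,0)$ satisfies the constraint. Thus the supremum may be taken over the compact set $[\rho,1/(2-\rho)]\times[0,1]$, on which $S$ is continuous by (2). ∎

### S.3 Proof of Theorem 3

Rounding arrival times changes the quantities below by $O(1)$, which we absorb in $o(T)$. Let $\gamma\ge0$ have the property in Definition 1 for $d=1$.

Fix $1=s_0>\dots>s_n>s_{n+1}=0$ and $\xi\in(0,1)$. Phase $j$ consists of the rounds in which the remaining fraction of the horizon lies in $(s_{j+1},s_j]$. Arm $j$ arrives at the start of phase $j$. It has reward $\xi^{n-j}$ and consumption
$$c_j=\min\{1,\ \rho/(s_j-s_{j+1})\}.$$
In instance $\nu_j$, arms $0,\dots,j$ arrive. If $j<n$, one further arm arrives at the start of phase $j+1$, with reward $\xi^{n-j}$ and zero consumption.

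On $\nu_j$ we have $\mathrm{OPT}\ge\xi^{n-j}s_jT-o(T)$. Let $N_j$ be the expected number of pulls of arm $j$ during phase $j$. It is the same under $\nu_j$ and $\nu_n$, because these instances agree through that phase. On $\nu_j$,
$$\mathbb EV_T\le\xi^{n-j}(\xi T+N_j+s_{j+1}T)+o(T).$$
Hence $N_j\ge(\gamma s_j-s_{j+1}-\xi)T-o(T)$. Feasibility on $\nu_n$ gives $\sum_jc_jN_j\le\rho T$. Letting $T\to\infty$ and then $\xi\to0$,

$$
\sum_{j=0}^nc_j(\gamma s_j-s_{j+1})\le\rho.\tag{10}
$$

For part 1, take $n=1$ and $s_1=\min\{\rho,1-\rho\}$. For either value of the minimum, (10) reduces to $\gamma(2-\rho)\le1$.

For part 2, take $s_j=y^j$ with $y=\rho^{1/n}\le1/2$. Every phase has relative length at least $\rho$, so (10) reads $n(\gamma-y)/(1-y)+\gamma\le1$. Thus $\gamma\le y+1/n$.

For part 3, we may assume $s=\sqrt{\rho/\eta}<1$. Start with one arm of reward $1$ and consumption $\eta s$. If nothing else arrives, a feasible policy pulls it at most $B/(\eta s)=sT$ times. Now suppose that an arm of reward $1$ and consumption $-\eta$ arrives with $sT$ rounds left. The policy behaves identically until then, so $V_T\le2sT+o(T)$. Using the first arm and then the second respects the total budget, so $\mathrm{OPT}=T-o(T)$. ∎

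### S.4 Proof of Theorem 4

**Attainability.** Given a solution of (4), use the allowance $h_j^{-1}\sum_U\zeta_{jU}\varphi(h(U))$ in every round of block $j$. These allowances sum to at most $B$.

Let $q^{(i)}$ be the average of an optimal allocation over block $i$. In block $j$, consider
$$h_j^{-1}\sum_U\zeta_{jU}\sum_{i\in U}h_iq^{(i)} .$$
This vector uses only available arms and has mass at most one, so the null arm completes it to a distribution. By (8) it respects the allowance. By the last constraint in (4), the total reward over all rounds is at least $\gamma\,\mathrm{OPT}$. Proposition 1 now gives $\Gamma^h\ge\gamma$.

**Converse.** We prove the following claim. Suppose that $r_i\ge0$, $p\ge0$ and $0\le a_1\le\dots\le a_n$ satisfy

$$
\sum_{i\in U}h_ir_i\le p\,\varphi(h(U))+a_jh(U)\qquad\text{for all }j\in[n],\ U\subseteq[j].\tag{11}
$$

Then

$$
\Gamma^h\sum_ih_ir_i\le p\rho+\sum_jh_ja_j.\tag{12}
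$$

The dual of (4) minimizes the right side of (12) over nonnegative variables subject to (11) and $\sum_ih_ir_i=1$. For given $r$ and $p$, the smallest admissible $a_j$ are nondecreasing. So the claim and linear programming duality prove the theorem. By homogeneity, we may assume $r_i\le1$ in proving the claim.

*Step 1: consumption patterns.* We use the greedy vectors of Edmonds (1970). For a permutation $\sigma$ of $[n]$, put $U_l=\{\sigma(1),\dots,\sigma(l)\}$ and
$$c^\sigma_{\sigma(l)}=\frac{\varphi(h(U_l))-\varphi(h(U_{l-1}))}{h_{\sigma(l)}}.$$
The slopes of $\varphi$ are $1$ and $-\eta$, so $c_i^\sigma\in[-\eta,1]$. Also $\sum_{i\in U_l}h_ic_i^\sigma=\varphi(h(U_l))$. In particular, $\sum_ih_ic_i^\sigma=\rho$.

Let $P\in\mathbb R_+^n$ be supported on $[j]$, and choose $\sigma$ to sort the ratios $P_i/h_i$ in decreasing order. Then $P_i=h_i\sum_{l:\,i\in U_l}\beta_l$ for some $\beta_l\ge0$, and $\beta_l>0$ implies $U_l\subseteq[j]$. Multiplying (11) for $U_l$ by $\beta_l$ and summing gives

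$$
\sum_ir_iP_i\le p\sum_ic_i^\sigma P_i+a_j\sum_iP_i.\tag{13}
$$

*Step 2: the instance.* Fix an integer $N\ge2$ and a set $\Omega_1$ of $N^{n-1}$ families. Before play, draw $\Omega_{j+1}$ uniformly among the subsets of $\Omega_j$ of size $|\Omega_j|/N$, for $j=1,\dots,n-1$. At the start of block $j$, one arm $(\omega,j)$ with reward $r_j$ arrives for each $\omega\in\Omega_j$.

There is one resource for each assignment $(\sigma_\omega)_{\omega\in\Omega_1}$ of permutations to families. Arm $(\omega,j)$ consumes $c_j^{\sigma_\omega}$ of that resource. The numbers of arms and resources do not depend on $T$.

Write $\Omega_n=\{\omega^*\}$. Pulling $(\omega^*,j)$ throughout block $j$, for every $j$, consumes exactly $\rho T$ of each resource. Hence $\mathrm{OPT}\ge T\sum_jh_jr_j$ for every draw.

*Step 3: the learner.* Fix a feasible policy. Let $P_j^\omega$ be its total number of pulls of $(\omega,j)$, and let $\ell(\omega)=\max\{j:\omega\in\Omega_j\}$. Apply (13) to each $P^\omega$ with $j=\ell(\omega)$. The resulting permutations together name a single resource, and almost surely every resource respects its budget. Summing over families,
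$$V_T\le pB+\sum_ta_{\ell(\omega_t)},$$
where $\omega_t$ is the family pulled in round $t$ and null pulls are omitted.

Let $t$ lie in block $j$. Given $\Omega_1,\dots,\Omega_j$, the choice in round $t$ is independent of $\Omega_{j+1}$. So $\ell(\omega_t)>j$ has probability at most $1/N$. Since the $a_j$ are nondecreasing,
$$\mathbb EV_T\le T\Big(p\rho+\sum_jh_ja_j+\frac{a_n}N\Big).$$
Some fixed draw of the sets satisfies the same bound. Letting $T\to\infty$ and then $N\to\infty$ proves (12). ∎

### S.5 Proof of Theorem 5

We construct rewards and prices for which (11) is tight on every window that the plan replays.

**Lemma 3.** *Let $\gamma\in(0,1)$ satisfy one of the following conditions.*

- *(a) $\theta>1-\gamma$ and $\theta\ge1/e$.*
- *(b) $(1-\gamma)\log\frac1{1-\gamma}\le\theta\le1-\gamma$.*
- *(c) $\theta<(1-\gamma)\log\frac1{1-\gamma}$ and $\gamma\le1-1/e$.*

*Then there is an $X\ge0$ for which $S(\gamma,X)\ge\rho$ implies $\Gamma\le\gamma$. One may take $X=(1-\gamma)(1/\theta-1)$ in case (a), and $X=\gamma$ in case (b).*

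*Proof.* For given $X$, define $g=1/w$ on $[Z,X]$ and
$$g(x)=\int_x^{x+\gamma}g(y)\,dy\qquad(0\le x<Z).$$
This equation is a contraction with constant $\gamma$ in the supremum norm. It has a unique bounded solution, which is nonnegative. Put $A(x)=\int_0^xg$ and $\kappa=\theta/F(0)$.

*Step 1: choice of $X$.* In case (a), $X<\gamma$ and $F(0)=\theta$. So $\kappa=1$ and $A(X)=\log(1/\theta)\le\kappa$.

In case (b), $F(0)=1-\gamma$ and $A(X)=\log\frac1{1-\gamma}\le\kappa\le1$.

In case (c), first take any $X>\gamma$, and let $G=\max\{1,\sup_{[0,Z)}g\}$. Then $g\le1/w+G-1$ on $[0,X]$. Since $1/w$ is nondecreasing, every $x<Z$ satisfies
$$g(x)\le\int_Z^X\frac{dy}{w(y)}+\gamma(G-1)=\log\frac1{1-\gamma}+\gamma(G-1)\le1+\gamma(G-1).$$
Thus $G=1$, so $g\le1$ on $[0,Z)$.

By translation invariance, $g(x)=\psi(Z-x)$ for $x<Z$, where $\psi$ does not depend on $X$. The function $\psi$ is bounded and continuous on $(0,\infty)$, and $\psi(0+)=\log\frac1{1-\gamma}$. For $y>\gamma$ it satisfies $\psi(y)=\int_{y-\gamma}^y\psi$. Hence $\limsup\psi\le\gamma\limsup\psi$ at infinity, so $\psi(y)\to0$. We can therefore choose $Z>0$ with $\psi(Z)=\theta/(1-\gamma)$. For this choice,
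$$A(\gamma)=g(0)=\kappa\le1.$$

*Step 2: two monotone functions.* For $s\le F(0)$, set $\alpha(s)=0$ and $v(s)=\kappa$. For $0<x\le X$, set

$$
\alpha(F(x))=A(x),\qquad
v(F(x))=A(x)+w(x)g(x)=
\begin{cases}A(x+\gamma),&x<Z,\\ A(x)+1,&x\ge Z.\end{cases}
$$

Both functions are nondecreasing. For $v$, the junction at $F(0)$ is covered by Step 1. The junction at $F(Z)$ in case (c) is covered by $A(X)-A(Z)=\log\frac1{1-\gamma}\le1$. Step 1 also gives

$$
v\le\alpha+1,\quad\text{with equality wherever }u>0.\tag{14}
$$

Indeed, $u>0$ only on $(F(Z),1]$ and, in case (a), on the initial interval, where $\kappa=1$.

Next, for $0\le x<X$, we have $v\ge A(x)$ on $J(x)$ and $v\le A(x)$ to the left of $J(x)$. If $x<\gamma$, this holds because $J(x)=[0,F(x)]$ and $A(x)\le\kappa$. If $x\ge\gamma$, it follows from $v(F(x-\gamma))=A(x)$ and monotonicity. Hence the continuous function
$$\Phi(x)=\int_0^{F(x)}\big(v(s)-A(x)\big)_+\,ds$$
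equals $\int_{J(x)}(v(s)-A(x))\,ds$ for $x<X$.

Differentiate the latter expression. The lower endpoint contributes nothing, since it is constant for $x<\gamma$ and the integrand vanishes there for $x>\gamma$. Except at finitely many points, (1) gives
$$\Phi'(x)=w(x)g(x)F'(x)-g(x)m(x)=0.$$
Since $\Phi(0)=\kappa F(0)=\theta$,

$$
\Phi\equiv\theta\ \text{ on }[0,X],\qquad\int_{J(x)}v=\theta+A(x)m(x)\quad(x<X).\tag{15}
$$

*Step 3: rewards and prices.* Put $\bar r=(1+\eta)v-\eta$ and $a=(1+\eta)\alpha$. Since $v\ge\kappa\ge\theta$, we have $\bar r\ge\rho>0$.

Let $U\subseteq[0,s]$ be measurable. By (14), (15) and monotonicity of $\alpha$, we have $\int_U(v-\alpha(s))\le\min\{|U|,\theta\}$. Equivalently,

$$
\int_U\bar r\le\varphi(|U|)+a(s)\,|U|.\tag{16}
$$

Apply (6) to $\bar r$. Using the equalities in (14) and (15), then (7) and $wF'=m$, we obtain

$$
\begin{aligned}
\gamma\int_0^1\bar r&=\int_0^1u\,(1+a)+\int_0^X\Big(\rho+\eta(1-m(x))+a(F(x))\,m(x)\Big)dx\\
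&=S(\gamma,X)+\int_0^1a .
\end{aligned}\tag{17}
$$

*Step 4: discretization.* Take $n$ equal blocks. Let $r_j$ be the average of $\bar r$ on block $j$, and let $a_j=a(j/n)$ and $p=1$. Then (16) implies (11). Since $\Gamma\le\Gamma^h$, inequality (12) gives
$$\Gamma\int_0^1\bar r\le\rho+\int_0^1a+\frac{a(1)}n .$$
Letting $n\to\infty$ and subtracting (17) yields
$$(\Gamma-\gamma)\int_0^1\bar r\le\rho-S(\gamma,X).\qquad∎$$

**Proof of Theorem 5.** Theorem 2 gives $\Gamma\ge\gamma^*$. For $\gamma\in(\gamma^*,1)$, definition (3) gives $S(\gamma,X)>\rho$ for every $X$. It suffices to check that Lemma 3 applies to all such $\gamma$ close enough to $\gamma^*$.

If $\theta\ge1/e$, then (a) or (b) holds, because $(1-\gamma)\log\frac1{1-\gamma}\le1/e$.

If $\theta<1/e$, then $\rho\le\theta<1/e$, and Theorems 2 and 3 give
$$\gamma^*\le\frac1{2-1/e}<1-\frac1e .$$
For $\gamma\in(\gamma^*,1-1/e]$ we have $\theta<1-\gamma$, so (b) or (c) holds.

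Letting $\gamma\downarrow\gamma^*$ gives $\Gamma\le\gamma^*$. ∎

### S.6 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** By (2),
$$S(\gamma,\gamma)-\rho=(1+\eta)(1-\gamma)\Big(\frac\gamma{1-\gamma}+\log(1-\gamma)-\frac\rho{1+\eta}\Big).$$
The last factor is strictly increasing in $\gamma$ and vanishes at $\gamma_0$. By Theorem 2 and Lemma 3, $\Gamma=\gamma_0$ whenever $\gamma_0$ satisfies (b). This covers the case $\theta\ge1/e$ and $\gamma_0\le1-\theta$.

For $\gamma\ge1-\theta$ and $X=(1-\gamma)(1/\theta-1)$, formula (2) gives
$$S(\gamma,X)=1-(1-\gamma)\big(\rho+(1+\eta)\log(1/\theta)\big).$$
At $\gamma=1-\theta$ we have $X=\gamma$. So if $\gamma_0>1-\theta$, this increasing function is below $\rho$ at that point. It reaches $\rho$ at the value stated in the corollary, which therefore satisfies (a). Theorem 2 and Lemma 3 apply again. ∎

**Proof of Corollary 2.** Let $\eta=0$ and $L=\log(1/\rho)$. Theorem 3 with $n=\lfloor L/\log L\rfloor$ gives
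$$\Gamma_d\le\frac1L+\frac1n=(1+o(1))\frac{\log L}L .$$

For the reverse inequality, put $\lambda=L+3\log L$ and $\gamma=\log(1+\lambda)/\lambda$. Both $1-E_\gamma(x)$ and $e^{-\lambda x}$ satisfy $f(x)=\int_{x-\gamma}^xf$ for $x\ge0$. For the former, the two sides agree at zero and have the same derivative. For the latter, this follows from $e^{\lambda\gamma}=1+\lambda$.

The difference $1-E_\gamma(x)-e^{-\lambda x}$ is nonpositive for $x<0$. On any interval $[0,Z]$, the supremum of its positive part is at most $\gamma$ times itself, and hence is zero. Thus $1-E_\gamma(x)\le e^{-\lambda x}$.

Take $Z=L/\lambda$ and $X=Z+\gamma$. Then $M_\gamma(X)\ge\gamma F(Z)\ge\gamma(1-\rho)$. For large $L$,
$$S(\gamma,X)\le\rho(Z+2\gamma)=\rho\,\frac{L+2\log(1+\lambda)}\lambda\le\rho .$$
Therefore $\Gamma_d\ge\gamma=(1+o(1))\log L/L$.

Finally, fix $\eta>0$. The left side of (5) is $\gamma_0^2/2+O(\gamma_0^3)$, so $\gamma_0\sim\sqrt{2\rho/(1+\eta)}$. Since $\theta\to\eta/(1+\eta)\in(0,1)$, the value $\gamma_0$ satisfies (b) for small $\rho$. Hence $\Gamma=\gamma_0$, as in the proof of Corollary 1. The upper bound on $\Gamma_d$ is part 3 of Theorem 3. ∎
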